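\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bftheta}{{\boldsymbol\theta}}
\newcommand{\bfomega}{{\boldsymbol\omega}}
\newcommand{\bfOmega}{{\boldsymbol\Omega}}
\newcommand{\bfxi}{{\boldsymbol\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Take the square root first - A short convergence proof\\
for the modified EnKF method}
\author{Claude}
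\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short convergence proof for the modified Ensemble Kalman Filter
(EnKF) of Haber, Lucka and Ruthotto. Their theorem bounds the mean squared
error on a strongly convex problem by $C/j$ at iteration $j$, assuming that
the Taylor error of the forward operator can be made sufficiently small. We
track the root-mean-square error instead. The triangle inequality then splits
off the Taylor error, and the remaining linear recursion telescopes. This
gives the $C/j$ bound with the original learning rate and an explicit
constant, and $C/j^2$ for affine forward operators. The printed statement
needs two qualifications: the sampling radius must be small relative to the
number of iterations, and $C$ must depend on the dimension. We show by
examples that it is false without either one.
\end{abstract}

\section{Introduction}

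Ensemble Kalman methods fit the parameters of a model without differentiating
it. This has made them popular for inverse problems \cite{ILS,SS} and has led
to their use in machine learning \cite{KS}. In their basic form they stay in
the subspace spanned by the initial particles and can therefore miss the
minimizer.

Haber, Lucka and Ruthotto \cite{HLR} remove this obstacle by drawing new
particles, with standard deviation $\sigma$, at every iteration. For a smooth,
strongly convex objective with minimizer $\bftheta^*$, their Theorem~1 asserts
that the iterates satisfy
\begin{equation}\label{claim}
 \Ex\|\bar\bftheta_j-\bftheta^*\|^2\le \frac Cj .
\end{equation}
Rates have since been proved for other variants: polynomial rates for
nonlinear problems under covariance inflation \cite{CT}, and a linear rate for
linear least squares under noise injection and projection \cite{LLSW}. These
results concern different iterations and do not give \eqref{claim}.

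The argument in \cite{HLR} follows the usual induction for stochastic gradient
descent (SGD), but the induction does not close. Its last step needs
$2/j-1/j^2\le1/(j+1)$, which fails for every $j\ge1$. The cause is the Taylor
error of the forward operator, which is assumed to be ``sufficiently small''
without a threshold being given. If this is read as allowing one fixed $\sigma$
for all $j$, the theorem is false, however small $\sigma$ is.

In this paper, we prove \eqref{claim} with an explicit threshold, whose order
$j^{-1/2}$ is optimal. The threshold can always be met by a choice of the
radius $\sigma$. The proof consists of a one-step estimate and a telescoping
sum, and relies on no earlier convergence result. We also determine what
remains true when $\sigma$ is held fixed forever.

Sec.~\ref{sec:enkf} recalls the method. Sec.~\ref{sec:conv} contains the whole
proof and compares it to earlier arguments. Sec.~\ref{sec:ext} adds two
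results for a fixed radius, Sec.~\ref{sec:ex} gives the counterexamples, and
Sec.~\ref{sec:conc} concludes.

\section{The modified Ensemble Kalman Filter}\label{sec:enkf}

The objective is $\phi(\bftheta)=\D(F(\bftheta))$, with a differentiable
forward operator $F:\R^n\to\R^m$ and a differentiable loss $\D:\R^m\to\R$.
Following \cite{HLR}, we write $\bfJ$ for the Jacobian of $F$ and
$\nabla\D(\bftheta)$ for the gradient of $\D$ at the point $F(\bftheta)$, so
that $\nabla\phi=\bfJ^\top\nabla\D$. The perturbations are
$\bfomega=\sigma\bfxi$, where $\bfxi$ has any distribution with
\[
 \Ex\,\bfxi=0,\qquad \Ex\,\bfxi\bfxi^\top=\bfI,\qquad \Ex\|\bfxi\|^4<\infty .
\]

Algorithm~\ref{alg} is the iteration to which the theorem of \cite{HLR}
refers: their matrix $\mathbf H_j$ is the identity, and the learning rate is
theirs, with $L$ the modulus of strong convexity. We count from $j=1$, since
this rate is undefined at $j=0$. The radius $\sigma_j>0$ may be constant, as in
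\cite{HLR}, or may depend on $j$ and $\bar\bftheta_j$.

\begin{algorithm}[ht]
\caption{The modified EnKF of \cite{HLR}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} $\bar\bftheta_1\in\R^n$, ensemble size $k\ge1$, and a
rule for the radii $\sigma_j$.
\FOR{$j=1,2,\ldots$}
\STATE Take fresh independent copies $\bfxi_1,\ldots,\bfxi_k$ of $\bfxi$ and
let $\bfOmega_j$ have the columns $\bfomega_i=\sigma_j\bfxi_i$.
\STATE Let $\bfQ_j$ have the columns
$F(\bar\bftheta_j+\bfomega_i)-F(\bar\bftheta_j)$.
\STATE Put $\bar\bftheta_{j+1}=\bar\bftheta_j
-\mu_j\bfOmega_j\bfQ_j^\top\nabla\D(\bar\bftheta_j)$ with
$\mu_j=1/(jLk\sigma_j^2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The sample matrix $\bfS_j=\frac1k\sum_i\bfxi_i\bfxi_i^\top$ has mean $\bfI$.
We denote by $\kappa\ge1$ the largest eigenvalue of $\Ex\,\bfS_j^2$, which is
finite by the fourth moment condition. It equals $1+(n+1)/k$ for Gaussian
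particles and $1+(n-1)/k$ for Rademacher particles.

\section{Convergence of the algorithm and comparison to existing proofs}
\label{sec:conv}

We prove the theorem in Sec.~\ref{sec:proof} and discuss the origin of the
ingredients in Sec.~\ref{sec:comp}.

\subsection{Convergence analysis in the root-mean-square norm}
\label{sec:proof}

We use the two assumptions of \cite{HLR}, with names for their implicit
constants.
\begin{itemize}
\item[A1:] $\phi$ is $L$-strongly convex and smooth, in the usual sense that
$\nabla\phi$ is $M$-Lipschitz.
\item[A2:] The Taylor error
$R(\bftheta,\bfomega)=F(\bftheta+\bfomega)-F(\bftheta)-\bfJ(\bftheta)\bfomega$
is of order $\sigma^2$. We need this only in mean square: for all $\bftheta$
and all radii in use,
\[
 \big(\Ex\,\|\bfomega\|^2\|R(\bftheta,\bfomega)\|^2\big)^{1/2}\le K\sigma^3 .
\]
\end{itemize}
The bound $\|R\|\le K_0\sigma^2$, which \cite{HLR} applies to every particle,
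gives A2 with $K=\sqrt n\,K_0$. A2 also holds if $\bfJ$ is Lipschitz and
$\Ex\|\bfxi\|^6<\infty$, which covers Gaussian particles.

Write $\bfx_j=\bar\bftheta_j-\bftheta^*$ and
$\bfg_j=\nabla\phi(\bar\bftheta_j)$, let $\Ex_j$ denote expectation given
$\bar\bftheta_j$, and set
\[
 d_j=\big(\Ex\|\bfx_j\|^2\big)^{1/2},\qquad
 \rho_j=\frac KL\big(\Ex\,\sigma_j^2\|\nabla\D(\bar\bftheta_j)\|^2\big)^{1/2},
 \qquad B=\frac{\kappa M^2}{L^2}\ge1 .
\]
The columns of $\bfQ_j$ are
$\bfJ(\bar\bftheta_j)\bfomega_i+R(\bar\bftheta_j,\bfomega_i)$, so the update
is exactly
\begin{equation}\label{split}
 \bfx_{j+1}=\Big(\bfx_j-\frac{\bfS_j\bfg_j}{jL}\Big)-\frac{\bfr_j}{jL},
 \qquad
 \bfr_j=\frac1{k\sigma_j^2}\sum_{i=1}^k\bfomega_i\,
 R(\bar\bftheta_j,\bfomega_i)^\top\nabla\D(\bar\bftheta_j).
\end{equation}
Since $\nabla\phi(\bftheta^*)=0$, A1 gives
$\bfx_j^\top\bfg_j\ge L\|\bfx_j\|^2$ and $\|\bfg_j\|\le M\|\bfx_j\|$. The first
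term of \eqref{split} therefore satisfies
\[
 \Ex_j\Big\|\bfx_j-\frac{\bfS_j\bfg_j}{jL}\Big\|^2
 \le\|\bfx_j\|^2-\frac{2\bfx_j^\top\bfg_j}{jL}
 +\frac{\kappa\|\bfg_j\|^2}{j^2L^2}
 \le\Big(1-\frac2j+\frac B{j^2}\Big)\|\bfx_j\|^2 .
\]
For the second, A2 applied to each summand gives
$(\Ex_j\|\bfr_j\|^2)^{1/2}\le K\sigma_j\|\nabla\D(\bar\bftheta_j)\|$, and hence
$(\Ex\|\bfr_j\|^2)^{1/2}\le L\rho_j$. The triangle inequality for the norm
$(\Ex\|\cdot\|^2)^{1/2}$ and the bound $\sqrt{1+t}\le1+t/2$ now yield
\begin{equation}\label{step}
 d_{j+1}\le\Big(1-\frac1j+\frac B{2j^2}\Big)d_j+\frac{\rho_j}j .
\end{equation}

\begin{theorem}\label{thm}
Under A1 and A2, Algorithm~\ref{alg} satisfies, for every $j\ge1$,
\begin{equation}\label{main}
 d_j\le\frac{e^B}{j}\Big(d_1+2\sum_{\ell<j}\rho_\ell\Big).
\end{equation}
In particular, if the Taylor error is small in the sense that
\begin{equation}\label{small}
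 K\sigma_\ell\|\nabla\D(\bar\bftheta_\ell)\|\le L/\sqrt\ell
 \qquad\text{for }\ell<j,
\end{equation}
then
\[
 \Ex\|\bar\bftheta_j-\bftheta^*\|^2\le\frac Cj,\qquad
 C=e^{2B}\big(\|\bar\bftheta_1-\bftheta^*\|+4\big)^2 .
\]
\end{theorem}

\begin{proof}
Multiply \eqref{step} by $j+1=j(1+1/j)$ and use $1+t\le e^t$ on both factors.
The terms $\pm1/j$ cancel, leaving
\[
 (j+1)\,d_{j+1}\le e^{B/(2j^2)}\,j\,d_j+2\rho_j .
\]
The factors $e^{B/(2j^2)}$ exceed $1$ and their infinite product is less than
$e^B$, so iterating gives \eqref{main}. Under \eqref{small} we have
$\sum_{\ell<j}\rho_\ell\le\sum_{\ell<j}\ell^{-1/2}\le2\sqrt j$, and thus
$d_j\le e^B(d_1+4)/\sqrt j$.
\end{proof}

The constant $C$ involves only the initial distance, the smoothness $M$, the
modulus $L$, and $\kappa$. This is the list in \cite{HLR}, with $\kappa$ in
place of $k$. Condition \eqref{small} restricts the radius and not the problem,
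as the following cases show.
\begin{itemize}
\item \emph{Any problem satisfying A1 and A2.} The radius
$\sigma_j=L/\big(\sqrt j\,(1+K\|\nabla\D(\bar\bftheta_j)\|)\big)$, or any
smaller one, gives \eqref{claim} for all $j$. The algorithm computes
$\nabla\D(\bar\bftheta_j)$ in any case.
\item \emph{A constant radius.} Suppose that $\|\nabla\D\|\le a$, as is
implicit in \cite{HLR}, where this factor is absorbed into
$\mathcal O(\sigma^2)$. Their algorithm takes $\sigma$ and the number of
iterations $N$ as inputs. If $Ka\sigma\le L/\sqrt N$, then \eqref{claim} holds
throughout the run, with $C$ independent of $N$ and $\sigma$. For arbitrary
$\sigma$ and $j$, \eqref{main} gives $d_j\le e^B(d_1/j+2Ka\sigma/L)$.
\item \emph{An affine forward operator.} Here $K=0$, and every radius gives the
stronger bound $\Ex\|\bar\bftheta_j-\bftheta^*\|^2\le e^{2B}d_1^2/j^2$.
\end{itemize}

\subsection{Comparison to other proofs}\label{sec:comp}

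We know of no earlier complete proof for this iteration. The closest short
argument is the SGD induction of \cite{NJLS} and \cite[Lemma~1]{RSS}. It
requires an unbiased direction with a uniformly bounded second moment. Here the
direction is biased, and its second moment grows with $\|\bfx_j\|$. The usual
repair expands the square of the whole step, bounds the second moment of the
whole direction, and trades part of the contraction for the bias through
Young's inequality. It then solves a recursion with separate bias and variance
terms, for instance by Chung's lemma \cite{Chung}. General results on biased
SGD such as \cite{AS} also impose an upper bound on the step size, which the
learning rate of \cite{HLR} violates in the first iterations.

The proof above avoids these steps. The noise in $\bfS_j\bfg_j$ is proportional
to the error, so it costs only a convergent product, and the first iterations
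need no separate treatment. The Taylor term is added after the square root has
been taken, so it creates no cross term and is never divided into bias and
variance. No contraction is lost, which is why the same lines give $j^{-2}$ in
the affine case.

The individual devices are known. Linear recursions for the unsquared distance
appear for inexact gradient methods in \cite[Proposition~3]{SLB} and, in the
Wasserstein distance, for Langevin sampling in \cite{DK}. In \cite{JYK}, the
root-mean-square error of a zeroth-order method with constant step size is
bounded by its accumulated errors through a quadratic inequality. That random
directions produce noise proportional to the gradient is used in
\cite{NS,KBDT}. Weighting by the iteration number is the device of \cite{LSB},
and absorbing the early steps in an exponential constant is done in \cite{BM}.
Shrinking difference intervals go back to Kiefer and Wolfowitz \cite{KW}. The
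expansion behind \eqref{split} is that of \cite{HLR}, with the remainder kept
exact.

\section{Extensions for a fixed radius}\label{sec:ext}

The results of this section are not needed for Theorem~\ref{thm}. We fix
$\sigma_j=\sigma$ and allow the loss gradient to grow linearly,
\begin{equation}\label{growth}
 \|\nabla\D(\bftheta)\|\le a+b\|\bftheta-\bftheta^*\| .
\end{equation}
For the softmax cross entropy this holds with $b=0$. For
$\D(\bft)=\frac12\|\bft\|^2$ it follows from A1 with $a=\|F(\bftheta^*)\|$ and
$b=\sqrt M$, because
$\|\nabla\D(\bftheta)\|^2=2\phi(\bftheta)
\le2\phi(\bftheta^*)+M\|\bftheta-\bftheta^*\|^2$.

\subsection{Unbounded loss gradients}

\begin{corollary}\label{cor}
Assume A1, A2, \eqref{growth} and $Kb\sigma\le L/2$. With
$\varepsilon=Ka\sigma/L$, we have $d_j\le e^B(d_1/\sqrt j+3\varepsilon)$ for
all $j\ge1$.
\end{corollary}

\begin{proof}
Insert $\rho_j\le\varepsilon+d_j/2$ into \eqref{step} and multiply by
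$\sqrt{j+1}\le\sqrt j\,\min\{e^{1/(2j)},\sqrt2\}$ to get
\[
 \sqrt{j+1}\,d_{j+1}\le e^{B/(2j^2)}\sqrt j\,d_j+\varepsilon\sqrt{2/j}.
\]
Iterating as before gives $\sqrt j\,d_j\le e^B(d_1+2\varepsilon\sqrt{2j})$.
\end{proof}

Thus \eqref{claim} holds with $C=e^{2B}(d_1+3)^2$ as long as
$j\varepsilon^2\le1$. It holds for all $j$ when $a=0$, as for nonlinear least
squares with zero residual.

\subsection{A criterion for convergence}

Whether \eqref{claim} holds for all $j$ is decided by the mean Taylor term
\[
 \bfh(\bftheta)=\bfT(\bftheta)\nabla\D(\bftheta),\qquad
 \bfT(\bftheta)=\sigma^{-2}\,\Ex\,\bfomega R(\bftheta,\bfomega)^\top .
\]

\begin{proposition}\label{prop}
Assume A1, A2, \eqref{growth}, and
$\|\bfh(\bftheta)-\bfh(\bftheta^*)\|\le\gamma\|\bftheta-\bftheta^*\|$ for all
$\bftheta$.
\begin{itemize}
\item[(i)] If $\bfh(\bftheta^*)\ne0$, then $d_j$ does not tend to zero.
\item[(ii)] If $\bfh(\bftheta^*)=0$ and $\gamma\le L/4$, then
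$d_j^2=\mathcal O(1/j)$.
\end{itemize}
\end{proposition}

\begin{proof}
All $d_j$ are finite by \eqref{step} and \eqref{growth}.

(i) If $d_j\to0$, then \eqref{split} gives
\[
 jL\,(\Ex\,\bfx_j-\Ex\,\bfx_{j+1})
 =\Ex\big(\bfg_j+\bfh(\bar\bftheta_j)\big)\to\bfh(\bftheta^*).
\]
Since $\sum1/j$ diverges, $\bfh(\bftheta^*)^\top\Ex\,\bfx_j\to-\infty$. This
contradicts $\|\Ex\,\bfx_j\|\le d_j\to0$.

(ii) Here the classical argument applies. We have
$\bfx_j^\top(\bfg_j+\bfh(\bar\bftheta_j))\ge\frac34L\|\bfx_j\|^2$. The bounds of
Sec.~\ref{sec:proof} and \eqref{growth} give
$\Ex_j\|\bfS_j\bfg_j+\bfr_j\|^2\le AL^2(1+\|\bfx_j\|^2)$ for a constant $A$.
Squaring \eqref{split} therefore yields
\[
 d_{j+1}^2\le\Big(1-\frac3{2j}+\frac A{j^2}\Big)d_j^2+\frac A{j^2}.
\]
So $w_j=j^{3/2}d_j^2$ satisfies $w_{j+1}\le e^{A/j^2}w_j+3A/\sqrt j$, whence
$w_j\le e^{2A}(d_1^2+6A\sqrt j)$.
\end{proof}

Suppose that $\bftheta\mapsto\nabla\D(\bftheta)$ and the second derivative of
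$F$ are Lipschitz. Then $\|\bfT\|\le K\sigma$ by A2, and $\bfT$ is
$\mathcal O(\sigma)$-Lipschitz by the integral form of the Taylor remainder.
The identity
\[
 \bfh(\bftheta)-\bfh(\bftheta^*)
 =\bfT(\bftheta)\big(\nabla\D(\bftheta)-\nabla\D(\bftheta^*)\big)
 +\big(\bfT(\bftheta)-\bfT(\bftheta^*)\big)\nabla\D(\bftheta^*)
\]
shows that we may take $\gamma=\mathcal O(\sigma)$. For such problems and every
sufficiently small fixed $\sigma$, the rate $1/j$ therefore holds for all $j$
if and only if $\bfh(\bftheta^*)=0$.

\section{Examples}\label{sec:ex}

The first two examples show that a condition like \eqref{small} is necessary.
The third shows that $\kappa$ cannot be replaced by a function of $k$ alone.

\subsection{The radius has to shrink}

\begin{example}
Let $n=m=1$, $F(\theta)=\theta^2/2$ and $\D(t)=t$, so that $L=M=1$ and
$\theta^*=0$. Let $\xi$ equal $2$ with probability $1/5$ and $-1/2$ otherwise.
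Its first three moments are $0$, $1$ and $3/2$, and
$|R|=\omega^2/2\le2\sigma^2$. For deterministic radii, \eqref{split} gives
$j\,\Ex\,\bar\theta_{j+1}=(j-1)\,\Ex\,\bar\theta_j-\frac34\sigma_j$. Hence, for
every $k$ and every starting point,
\[
 d_{j+1}\ge|\Ex\,\bar\theta_{j+1}|=\frac3{4j}\sum_{\ell\le j}\sigma_\ell .
\]
The sum in \eqref{main} is thus sharp up to a constant factor. A fixed radius
leaves a mean squared error of at least $9\sigma^2/16$ for all $j\ge2$, and
nonincreasing radii can give \eqref{claim} only if
$\sigma_j=\mathcal O(j^{-1/2})$.
\end{example}

\begin{example}
Least squares with Gaussian or Rademacher particles can fail as well. Let
$n=1$, $F(\theta)=(2\theta-1,\;2+\sin\theta)^\top$ and
$\D(\bft)=\frac12\|\bft\|^2$. Then $\phi'(0)=0$ and
$\phi''=4+\cos2\theta-2\sin\theta\in[1,7]$, so A1 and \eqref{growth} hold with
$\theta^*=0$. A2 holds because $\|R\|\le\omega^2/2$. By the symmetry of
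$\omega$,
\[
 h(\theta)=(s-1)(2+\sin\theta)\cos\theta,\qquad
 s=\sigma^{-2}\,\Ex\,\omega\sin\omega<1 .
\]
This function is Lipschitz and $h(0)\ne0$. By Proposition~\ref{prop}(i),
\eqref{claim} fails for every fixed $\sigma>0$ and every $k$.
\end{example}

\subsection{The constant has to depend on the dimension}

\begin{example}
Let $F(\bftheta)=\bftheta$ and $\D(\bft)=\frac12\|\bft\|^2$, with Gaussian
particles. Then $L=M=1$, $K=0$ and $\bfx_2=(\bfI-\bfS_1)\bfx_1$, so
$d_2^2=\frac{n+1}k\,d_1^2$. No constant depending only on $d_1$, $M$, $L$ and
$k$ bounds this for all $n$.
\end{example}

\section{Conclusions}\label{sec:conc}

In the root-mean-square norm, the error of the modified EnKF obeys a linear
recursion in which the Taylor error is the only additive term. Summing it
proves the $C/j$ bound of \cite{HLR} under their two assumptions and with their
learning rate, once ``sufficiently small'' is given the meaning \eqref{small}.
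The reading with one fixed radius and unlimited iterations is false in general.
For it, Corollary~\ref{cor} bounds the error and Proposition~\ref{prop} gives a
criterion for convergence. We have not optimized the factor $e^B$, and, like
the original theorem, our results do not address line searches or the Kalman
gain version of the method.

\end{document}
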